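\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bP}{\boldsymbol{\Phi}}
\newcommand{\hP}{\hat{\boldsymbol{\Phi}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Compressive Sensing with a Fourier Matrix Rounded to Nearest: Sharp Precision Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low precision iterative hard thresholding (IHT) speeds up imaging from Fourier data by rounding the measurement matrix. Its analysis depends on rounding every entry independently at random. We ask how many bits are needed if the entries are simply rounded to the nearest level. The errors are then strongly dependent, and perturbation theory requires $\frac12\log_2 s$ bits to preserve the restricted isometry property (RIP) of order $s$. We show that for randomly sampled Fourier matrices the answer is $\log_2\log\log s+O(1)$. With an even number $\ell$ of levels, the restricted isometry constants are asymptotically $1+\rho$ and $\max(1-\rho,0)$, where $\rho=\frac{2e^\gamma}{\pi}\frac{\log\log s}{\ell-1}$ and $\gamma$ is Euler's constant. The answer depends on the arithmetic of the grid. On the grid with $2^{b-1}+1$ levels, which was proposed for FPGA implementations, $\Theta((\log\log\log s)^2)$ levels are necessary and sufficient. As a consequence, IHT with one deterministically rounded matrix has a uniform recovery guarantee. The proofs combine the method of GCD sums with exponential sums over primes and linear forms in logarithms.
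\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} recovery with a dense measurement matrix spends much of its time moving that matrix through memory. G\"urel et al.~\cite{gurel} reduce this cost by running normalized IHT~\cite{niht} on a matrix with a few bits per entry. Their two applications, radio astronomy and magnetic resonance imaging, take Fourier measurements. In the first, they obtain good images with a two-bit matrix.

Their quantizer is stochastic, and their algorithm uses two fresh copies of the matrix per iteration. They also point out that the matrix can sometimes be computed on the fly. For a Fourier matrix, the simplest way to do this is to read each entry from a fixed low precision table of sines and cosines. The rounding error is then a function of the phase, and errors in different columns can add coherently. In this paper we determine how large this effect is (Table~\ref{tab}).

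\begin{table}[h]
\centering
\caption{Bits that preserve the RIP of order $s$ for a Fourier matrix.}\label{tab}
\begin{tabular}{@{}lllc@{}}\toprule
& Rounding & Bits & Matching lower bound\\ \midrule
G\"urel et al.~\cite{gurel} & stochastic & $O(1)$ & \\
Perturbation bound~\cite{herman} & nearest & $\frac12\log_2 s+O(1)$ & \\
\textbf{This work}, $2^b$ levels & nearest & $\log_2\log\log s+O(1)$ & $\checkmark$\\
\textbf{This work}, $2^{b-1}+1$ levels & nearest & $2\log_2\log\log\log s+O(1)$ & $\checkmark$\\ \bottomrule
\end{tabular}
\end{table}

\paragraph*{Summary of technical contributions}
We estimate both restricted isometry constants of the rounded matrix, uniformly in the sparsity and the number of levels (Theorem~\ref{th:main}). For grids of even size this locates the precision threshold, including its leading constant.

Two grids appear in~\cite{gurel}. The main text uses $2^b$ levels, and Remark~2 there uses $2^{b-1}+1$ levels for hardware reasons. Under rounding to nearest they obey different laws: the error grows like $\log\log s$ on the first and like $\log\log\log s$ on the second (Theorem~\ref{th:odd}). The faster growth occurs when $0$ or $1/2$ is a decision threshold. These are the only rational numbers in $[0,1)$ that are sines of rational multiples of $\pi$.

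\paragraph*{Notation}
We write $\Sigma_s$ for the set of complex unit vectors with at most $s$ nonzero entries, $\|\cdot\|$ for the Euclidean norm, and $t_+=\max(t,0)$. Logarithms are natural unless a base is shown, $\gamma$ is Euler's constant, and
\[ L=\log\log s. \]
The positive constants $c,C$ and those in $O(\cdot)$, $\ll$, $\asymp$ are absolute unless subscripted. The letter $p$ denotes a prime, $\Lambda$ is the von Mangoldt function, and $d_k(n)$ counts ordered factorizations of $n$ into $k$ factors. An integer is $Y$-smooth if all its prime factors are at most $Y$, and $Y$-rough if all exceed $Y$.

\subsection{Background and Problem Definition}
We observe $\mathbf y=\bP\x+\mathbf e$, where $\x$ is sparse and
\[ \bP_{m,\kk}=e^{i\langle\uu_m,\kk\rangle},\qquad 1\le m\le M,\quad \kk\in\mathcal K,\quad |\mathcal K|=N. \]
The frequencies $\uu_m$ are independent and uniform on $G^d$. We treat two models together.
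\begin{itemize}
\item \emph{Off-grid sampling:} $G=\mathbb R/2\pi\Z$ and $\mathcal K\subset\Z^d$. We put $P=\infty$.
\item \emph{Subsampled DFT:} $G$ is the subgroup of prime order $P$, and $\mathcal K\subset\Z_P^d$.
\end{itemize}
The pixel set $\mathcal K$ is assumed to contain $(j,0,\dots,0)$ for all $|j|\le s^{1/4}$. This holds for centered square or cubic images and is used only for lower bounds. Throughout, $s$ exceeds a large absolute constant, and
\begin{equation}\label{eq:ass}
N\ge s,\qquad P\ge s^8,\qquad M\ge s\log^3s\,\log N .
\end{equation}

\paragraph*{Our Setting}
Take $\ell\ge2$ equally spaced levels from $-1$ to $1$, with spacing $\Delta=2/(\ell-1)$. Let $R$ round real and imaginary parts to the nearest level, with a fixed rule for ties, and put $\hP=R(\bP)$. We call the grid \emph{dyadic} if $\ell=2^{b-1}+1$ with $b\ge3$. We study
\[
\hat\alpha_s=\min_{\x\in\Sigma_s}\frac{\|\hP\x\|}{\sqrt M},\qquad
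\hat\beta_s=\max_{\x\in\Sigma_s}\frac{\|\hP\x\|}{\sqrt M},\qquad
\kappa_s=\max_{\x\in\Sigma_s}\frac{\|(\hP-\bP)\x\|}{\sqrt M}.
\]
The ratio $\hat\beta_s/\hat\alpha_s$ controls the convergence of IHT, and $\kappa_s$ controls its final error. The analysis in~\cite{gurel} requires a ratio of at most $25/24$.

\subsection{Related work}
The RIP of unrounded Fourier matrices is well studied; see~\cite{rv,bdjr,bik}. Herman and Strohmer~\cite{herman} allow an arbitrary perturbation of the matrix and give guarantees in terms of its restricted norm. The size of the entries alone gives $\kappa_s\le\Delta\sqrt s$, which is the second row of Table~\ref{tab}. Independent randomization is the basis of results on quantized observations~\cite{xu}, quantized matrices~\cite{gurel,chen}, and singular values after stochastic rounding~\cite{ma}. Schellekens and Jacques~\cite{sj} use a random phase to remove the effect of harmonics in quantized Fourier features. We know of no earlier determination of the restricted isometry constants under rounding to nearest.

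The columns of $\hP-\bP$ are samples of dilates of one periodic function. Such systems are linked to Dirichlet series~\cite{hls} and to the GCD sums of G\'al~\cite{gal,abs}. The closest work is that of Lewko and Radziwi\l\l~\cite{lr}. They find the sharp constant in G\'al's theorem, which essentially gives the upper constant for $\ell=2$. They also bound unit combinations of $s$ dilates of a mean-zero function of bounded variation by $O(\log\log s)$ in $L^2$. The variation of the rounding error does not tend to zero as $\ell$ grows, so that bound does not give the RIP at any precision. Our main task is to show that almost all jumps of the error contribute far less than this bound allows, uniformly in $\ell$.

We borrow several techniques. The random multiplicative model and the separation of large prime factors come from~\cite{lr}. Our extremal vectors are G\'al's sets with phases added. Lemma~\ref{lem:key} adapts the method of Montgomery and Vaughan~\cite{mv} to many frequencies at once; see~\cite{bg,gl} for recent work on a single frequency. The lower bound for dyadic grids uses Bohr's device~\cite{bohr} for isolating the coefficients at primes.

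\section{Background: Random Sampling and Exponential Sums}
Besides the prime number theorem and the classical estimates of Chebyshev and Mertens, we use three known results.

\begin{theorem}[{\cite[Theorem 1.1]{bdjr}}]\label{th:bdjr}
Let $\mathbf A\in\mathbb C^{M\times N}$ have i.i.d.\ rows and entries of modulus at most $1$. Let $0<\varepsilon<c$ and $M\ge C\varepsilon^{-2}s\log(eN)\log^2(s/\varepsilon)$. With probability at least $1-2e^{-\varepsilon^2M/s}$,
\[ \max_{\x\in\Sigma_s}\big|\|\mathbf A\x\|^2-\E\|\mathbf A\x\|^2\big|\le C\varepsilon\Big(M+\max_{\x\in\Sigma_s}\E\|\mathbf A\x\|^2\Big). \]
\end{theorem}

\begin{theorem}[{Vinogradov's estimates; see \cite[Ch.~13]{ik}}]\label{th:vin}
Let $|\vartheta/2\pi-j/q|\le q^{-2}$ with $\gcd(j,q)=1$ and $1\le q\le X$. For $X\ge2$, $W\ge1$ and $|v_m|,|v_n'|\le1$,
\begin{align*}
\sum_{n\le X}\Lambda(n)e^{in\vartheta}&\ll\big(Xq^{-1/2}+X^{4/5}+(Xq)^{1/2}\big)\log^4X,\\
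\sum_{mn\le X,\ m,n>W}v_mv'_ne^{imn\vartheta}&\ll\big(X/W+X/q+q\big)^{1/2}X^{1/2}\log^4X.
\end{align*}
\end{theorem}

\begin{theorem}[{\cite{bw}}]\label{th:baker}
Let $z_1,\dots,z_r$ be nonzero algebraic numbers of degree at most $D$, whose minimal polynomials over $\Z$ have coefficients bounded by $A_1,\dots,A_r\ge e$. Let $n_j$ be integers with $|n_j|\le B$, where $B\ge e$. If $\sum n_j\log z_j\neq0$ (principal logarithms), then
\[ \Big|\sum n_j\log z_j\Big|\ge\exp\Big(-C_{r,D}\log B\prod\log A_j\Big). \]
\end{theorem}

\section{Iterative Thresholding with a Rounded Fourier Matrix}
\subsection{The Algorithm}
Let $s'=\lfloor s/3\rfloor$, and let $H_{s'}$ keep the $s'$ entries of largest modulus. Starting from $\x^{[0]}=0$, we iterate
\begin{equation}\label{eq:iht}
\x^{[n+1]}=H_{s'}\Big(\x^{[n]}+\frac{\mu^{[n]}}{M}\hP^{*}\big(\mathbf y-\hP\x^{[n]}\big)\Big),\qquad \hat\beta_s^{-2}\le\mu^{[n]}\le\hat\alpha_s^{-2}.
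\end{equation}
The normalized step of~\cite{niht} is the reciprocal of a sparse Rayleigh quotient, so it lies in this range. The same matrix is used on both sides and in every iteration. Any rounding of $\mathbf y$ is counted in $\mathbf e$.

\subsection{Main Results}
\paragraph*{Restricted isometry constants}
Define
\[
\rho=\omega_\ell\,\frac{e^\gamma}{\pi}\,\Delta L,\qquad
\omega_\ell=\begin{cases}1,&\ell\text{ even},\\ 2/\sqrt3,&\ell\equiv3\pmod4,\\ 0,&\ell\equiv1\pmod4.\end{cases}
\]
Put $\rho^+=\rho(1+8\log s/\log P)$. Thus $\rho^+\le2\rho$, and $\rho^+=\rho$ for off-grid sampling. Let $\nu=1$ for dyadic grids and $\nu=\log\ell$ otherwise. The error terms are
\[
\eta_0=\frac{\sqrt\nu\,\log L+\log^5\ell}{\sqrt\ell},\qquad \eta=\eta_0+\frac{\rho}{\log L}.
\]
For each $\ell$, the following results hold on one event of probability at least $1-1/N$ over the frequencies.

\begin{theorem}\label{th:main}
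For every $\ell\ge2$:
\begin{enumerate}
\item[(a)] $\kappa_s\le\rho^++C\eta$.
\item[(b)] For each $w\in\{\rho,-\min(\rho,1)\}$ there is $\x\in\Sigma_s$ with $\|\hP\x-(1+w)\bP\x\|\le C\eta\sqrt M$.
\item[(c)] Up to additive errors $O(\eta+1/L)$,
\[ \rho\le\kappa_s\le\rho^+,\qquad 1+\rho\le\hat\beta_s\le1+\rho^+,\qquad (1-\rho^+)_+\le\hat\alpha_s\le(1-\rho)_+. \]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

For dyadic grids $\rho=0$, and the error term gives the true order of growth.

\begin{theorem}\label{th:odd}
For a dyadic grid, put $\rho_-=(c\log L-C\log^5\ell)/\sqrt\ell$. Then
\[ \rho_-\le\kappa_s\le C\,\frac{\log L+\log^5\ell}{\sqrt\ell},\qquad \hat\beta_s\ge(1-C/L)(1+\rho_-). \]
\end{theorem}
\begin{proof} See Appendix D. \end{proof}

At high precision a simpler bound is more useful.

\begin{theorem}\label{th:fine}
For off-grid sampling, every $\ell\ge2$ and every $\epsilon>0$, we have $\kappa_s\le C_\epsilon(s\ell)^\epsilon/\ell$.
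\end{theorem}
\begin{proof} See Appendix E. \end{proof}

\paragraph*{Performance Guarantees}
\begin{corollary}\label{cor:iht}
If $\kappa_s\le1/25$, then for all $s'$-sparse $\x$ and all $\mathbf e$, the iterates~\eqref{eq:iht} satisfy
\[ \|\x^{[n]}-\x\|\le(2^{-n}+5\kappa_s)\|\x\|+5\|\mathbf e\|/\sqrt M. \]
Conversely, let $\rho\le1/2$, and let a decoder $\mathcal D$ satisfy $\|\mathcal D(\hP\x+\mathbf e)-\x\|\le K\|\mathbf e\|/\sqrt M$ for all $s$-sparse $\x$ and all $\mathbf e$. Then $\|\mathcal D(\bP\x)-\x\|\ge\rho/(1-\rho)-CK\eta$ for some $\x\in\Sigma_s$.
\end{corollary}
\begin{proof}
The first part is the standard IHT argument~\cite{fr}. By~\eqref{eq:phi} below, $0.955\le\hat\alpha_s\le\hat\beta_s\le1.045$. Put $\mathbf A=\hP/\sqrt M$ and $\mathbf e'=\mathbf y/\sqrt M-\mathbf A\x$, so that $\|\mathbf e'\|\le\kappa_s\|\x\|+\|\mathbf e\|/\sqrt M$. Let $S$ be the union of the supports of $\x,\x^{[n]},\x^{[n+1]}$. On $S$, the vector $\x^{[n+1]}$ is at least as close as $\x$ to the argument of $H_{s'}$. Hence
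\[
\|\x^{[n+1]}-\x\|\le2\|\mathbf I-\mu^{[n]}\mathbf A_S^*\mathbf A_S\|\,\|\x^{[n]}-\x\|+2\mu^{[n]}\|\mathbf A_S^*\mathbf e'\|\le\tfrac12\|\x^{[n]}-\x\|+\tfrac52\|\mathbf e'\|,
\]
and we iterate. For the converse, Theorem~\ref{th:main}(b) gives $\x$ such that $\bP\x$ is within $O(\eta\sqrt M)$ of $\hP\x/(1-\rho)$. The decoder's output is then within $O(K\eta)$ of $\x/(1-\rho)$.
\end{proof}

\paragraph*{Determining the bit precision}
\begin{corollary}\label{cor:bits}
Fix $\Gamma>1$ and $\epsilon>0$, let $s$ be large in terms of both, and put
\[ \ell^*=\frac{2e^\gamma}{\pi}\,\frac{\Gamma+1}{\Gamma-1}\,\log\log s. \]
\begin{enumerate}
\item[(i)] For even $\ell$, the condition $\hat\beta_s\le\Gamma\hat\alpha_s$ fails if $\ell\le(1-\epsilon)\ell^*$ and holds if $\ell\ge(1+\epsilon)(1+8\log s/\log P)\ell^*$.
\item[(ii)] For dyadic grids, it fails if $\ell\le c_\Gamma(\log\log\log s)^2$ and holds if $\ell\ge C_\Gamma(\log\log\log s)^2$.
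\end{enumerate}
\end{corollary}
\begin{proof}
A single column shows that $\hat\alpha_s\le\sqrt2$. For even $\ell$ we have $\eta=o(1+\rho)$ uniformly, since $\eta_0=o(\rho)$ for $\ell\le\sqrt L$ and $\eta_0=o(1)$ for $\ell>\sqrt L$. If $\rho\ge2\Gamma$, then $\hat\beta_s>\sqrt2\,\Gamma$ and the condition fails. Otherwise $\eta=o(1)$. Part (i) now follows from Theorem~\ref{th:main}(c), because $1+t\le\Gamma(1-t)_+$ exactly when $t\le(\Gamma-1)/(\Gamma+1)$. In (ii), Theorem~\ref{th:odd} gives $\hat\beta_s>\sqrt2\,\Gamma$ when $c_\Gamma$ is small. When $C_\Gamma$ is large it makes $\kappa_s$ as small as we wish, and we apply~\eqref{eq:phi}.
\end{proof}

\subsection{Comparison with Stochastic Rounding: Discussion and Limitations}
\paragraph*{The value of randomness}
Under stochastic rounding the errors are centered and conditionally independent, so Theorem~\ref{th:bdjr} gives $\kappa_s\ll\Delta$. Corollary~\ref{cor:bits} thus measures what is lost by removing the randomness. The loss is unbounded on both grids of~\cite{gurel}, but it grows extremely slowly.

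\paragraph*{The worst signals}
Rounding copies a source at pixel $\kk$ to the pixels $-3\kk,5\kk,-7\kk,\dots$. The vectors in Theorem~\ref{th:main}(b) lie on one line through the origin, at positions with only small prime factors, where these copies reinforce each other. If the matrix may be changed before rounding, a uniform random phase in each row removes the effect, as in~\cite{sj}. In the off-grid model this replaces $\mathcal K$ by $\mathcal K\times\{1\}$, and no two copies then meet.

\paragraph*{Limitations}
The results are asymptotic. We have not computed the absolute constants, and the iterated logarithms dominate only at sparsities far beyond practice. We do not cover composite DFT lengths, sparsities above $P^{1/8}$, or the structured sampling patterns of real instruments. The lower bounds concern rounding to nearest on a uniform grid.

\section{Conclusion}
A Fourier matrix rounded to nearest keeps the RIP of order $s$ with $\log_2\log\log s+O(1)$ bits on the usual grid, and with $2\log_2\log\log\log s+O(1)$ bits on the dyadic grid. Neither count can be reduced. Extending these thresholds to DFTs whose length is a power of two remains open.

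\section*{Appendix}
\subsection*{A. Preliminaries}
\paragraph*{Sampling}
Let $g(\theta)=R(e^{i\theta})-e^{i\theta}$ and $g_w(\theta)=g(\theta)-we^{i\theta}$. For a bounded function $h$ on the circle and $\uu$ uniform on $G^d$, put
\[ \|\x\|_h^2=\E\Big|\sum_\kk x_\kk h(\langle\uu,\kk\rangle)\Big|^2,\qquad B_h=\max_{\x\in\Sigma_s}\|\x\|_h. \]
Apply Theorem~\ref{th:bdjr} to $h/\|h\|_\infty$ with $\varepsilon=1/L$. By~\eqref{eq:ass}, with probability at least $1-1/(5N)$, all $\x\in\Sigma_s$ satisfy
\begin{equation}\label{eq:samp}
\frac1M\sum_m\Big|\sum_\kk x_\kk h(\langle\uu_m,\kk\rangle)\Big|^2=\|\x\|_h^2+O\Big(\frac{\|h\|_\infty^2+B_h^2}{L}\Big).
\end{equation}
We work on the event that this holds for $h=e^{i\theta}$ and for $h=g_w$ with $w\in\{0,-1,\rho,-\min(\rho,1)\}$. In particular,
\begin{equation}\label{eq:phi}
\|\bP\x\|/\sqrt M=1+O(1/L)\qquad(\x\in\Sigma_s).
\end{equation}
If $\ell>s$, then $\kappa_s\le\Delta\sqrt s\ll\ell^{-1/2}$ and $\rho\ll\ell^{-1/2}$, and Theorems~\ref{th:main} and~\ref{th:odd} are immediate. In their proofs we therefore assume $\ell\le s$.

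\paragraph*{Fourier coefficients of the error}
The decision thresholds are the numbers $j/(\ell-1)$ with $j\equiv\ell\pmod2$ and $|j|<\ell-1$. So $0$ is a threshold exactly when $\ell$ is even, and $1/2$ exactly when $\ell\equiv3\pmod4$. Define
\[
\Theta=\{\arcsin\tau:\ \tau\in(0,1)\setminus\{\tfrac12\}\text{ is a threshold}\},\qquad a(n)=\frac{4\Delta}{\pi}\sum_{\theta\in\Theta}\cos n\theta .
\]
Since $|\Theta|\le\ell/2$, we have $|a(n)|\ll1$. Let $\chi_4$ and $\chi_{12}$ be the primitive real characters modulo $4$ and $12$, and put $n^*=\chi_4(n)n$. Set
\[
(A,\chi,\sigma)=\begin{cases}(2/\pi,\ \chi_4^2,\ e^\gamma/2),&\ell\text{ even},\\ (2\sqrt3/\pi,\ \chi_{12},\ e^\gamma/3),&\ell\equiv3\pmod4,\\ (0,\ \chi_4^2,\ e^\gamma/2),&\ell\equiv1\pmod4.\end{cases}
\]
Then $\rho=A\Delta\sigma L$, and Mertens' theorem gives
\begin{equation}\label{eq:mert}
\prod_{p\le v,\ \chi(p)\ne0}(1-1/p)^{-1}=\sigma\log v+O(1).
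\end{equation}
Below, sums involving $c_n$, $r_n$ or $D_n$ run over odd positive $n$.

\begin{lemma}\label{lem:coef}
In $L^2$ of the circle, $g(\theta)=\sum_n\chi_4(n)c_ne^{in^*\theta}$, where
\[ c_n=A\Delta\,\frac{\chi(n)}{n}+r_n,\qquad r_n=\frac{a(n)}n-1_{n=1}. \]
For $U\ge1$ we have $\sum_{n\ge U}(c_n^2+r_n^2)\ll1/(\ell U)$.
\end{lemma}
\begin{proof}
By symmetry, $R(\sin\theta)=\sum_{n\text{ odd}}b_n\sin n\theta$ with $b_n=\frac4\pi\int_0^{\pi/2}R(\sin\theta)\sin n\theta\,d\theta$, where $R$ is here the real rounding. A threshold $\tau\in(0,1)$ contributes $\frac{4\Delta}{\pi n}\cos(n\arcsin\tau)$ to $b_n$. A threshold at $0$ contributes $\frac{2\Delta}{\pi n}$. Also $\cos(n\pi/6)=\frac{\sqrt3}2\chi_{12}(n)$ for odd $n$. Thus $b_n=c_n+1_{n=1}$. Shifting by $\pi/2$ gives $R(\cos\theta)=\sum b_n\chi_4(n)\cos n\theta$, and the expansion follows.

The function $g$ is bounded by $\Delta$ and has variation at most $16$. Hence
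\[ \sum_n4\sin^2(nt/2)c_n^2=\frac1{2\pi}\int|g(\theta+t)-g(\theta)|^2d\theta\ll\Delta t. \]
Taking $t=\pi/(2U)$ gives $\sum_{U\le n<2U}c_n^2\ll1/(\ell U)$. We sum this over dyadic ranges. The sequence $A\Delta\chi(n)/n$ obeys the same bound, and so does $r_n$.
\end{proof}

\paragraph*{Dilation operators}
Let $\mathbb F=\Q$ if $P=\infty$, and $\mathbb F=\Z_P$ otherwise. Let $\mathbf 1_\kk$ be the standard basis of the square-summable vectors on $\mathbb F^d\setminus\{0\}$. For odd $n$ not divisible by $P$, define the isometry $D_n\mathbf 1_\kk=\chi_4(n)\mathbf 1_{n^*\kk}$. Then $D_mD_n=D_{mn}$. Write $\|\cdot\|_{(s)}$ for the supremum of the norm of an operator's values on $s$-sparse unit vectors, and put
\[ T=\sum_{n\le s}c_nD_n=A\Delta Z+T',\qquad Z=\sum_{n\le s}\frac{\chi(n)}nD_n,\qquad T'=\sum_{n\le s}r_nD_n. \]

\begin{lemma}\label{lem:red}
Let $\ell\le s$. If $\x\in\Sigma_s$ vanishes at the origin, then $\|\x\|_{g_w}=\|T\x-w\x\|+O(\ell^{-1/2})$ for every $w$. Moreover, $B_g\le\|T\|_{(s)}+O(\ell^{-1/2})$.
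\end{lemma}
\begin{proof}
Let $\tilde g$ be the part of the Fourier series of $g$ with $n\le s$. With $\tilde g$ in place of $g$, the identity is exact by Parseval. For $\kk\ne0$ the phase $\langle\uu,\kk\rangle$ is uniform on $G$, so the error is at most $\sqrt s\,\|g-\tilde g\|_{L^2(G)}$. On the circle, the mean of $|g-\tilde g|^2$ is $O(1/(\ell s))$. Since $|\tilde g|\ll\log s$ and $|\tilde g'|\ll s$, the variation of $|g-\tilde g|^2$ is $O(s\log s)$. Passing to the subgroup of order $P$ therefore changes the mean by $O(s\log s/P)\ll1/(\ell s)$. Finally, the pixel at the origin contributes at most $\Delta$ to $B_g$.
\end{proof}

Let $\xi$ be a Haar-random character of the discrete group $\mathbb F^\times$. Put $f(n)=\chi_4(n)\xi(n^*)$, with $f(n)=0$ if $n$ is even or divisible by $P$. Then $f$ is completely multiplicative, and the variables $f(n)$ with $n<P/2$ odd are orthonormal.

\begin{lemma}[after \cite{lr}]\label{lem:lift}
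Let $(v_n)$ be finitely supported on odd $n<P/2$, and let $F=\sum v_nf(n)$. For every integer $k\ge1$,
\[ \Big\|\sum v_nD_n\Big\|_{(s)}\le\min\Big(\sup_\xi|F|,\ \big(s\,\E|F|^{2k}\big)^{1/(2k)}\Big). \]
\end{lemma}
\begin{proof}
The group $\mathbb F^\times$ acts freely on $\mathbb F^d\setminus\{0\}$. For an $s$-sparse unit vector $\x$, put $V(\xi)=\sum_\kk|\sum_{t\in\mathbb F^\times}x_{t\kk}\xi(t)|^2$, where $\kk$ runs over orbit representatives. Then $\E V=1$, and $V\le s$ by Cauchy--Schwarz. Applying $D_n$ multiplies each inner sum by $f(n)$. By Parseval and Jensen,
\[ \Big\|\sum v_nD_n\x\Big\|^2=\E\big[|F|^2V\big]\le\big(\E[|F|^{2k}V]\big)^{1/k}. \]
Both bounds follow.
\end{proof}

\subsection*{B. The Thresholds at Irrational Angles}
Call $\theta,\theta'\in\Theta$ \emph{related} if $h\theta+h'\theta'\in\pi\Q$ for some nonzero integers $h,h'$. This is an equivalence relation.

\begin{lemma}\label{lem:arith}
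No $\theta\in\Theta$ lies in $\pi\Q$, and each equivalence class has $O(\nu)$ elements. For a dyadic grid, $\pi$ and the elements of $\Theta$ are linearly independent over $\Q$.
\end{lemma}
\begin{proof}
Write $2\sin\theta=j/q$ in lowest terms. This number lies in $(0,2)\setminus\{1\}$, so $2\le q<\ell$. The number $z=ie^{-i\theta}$ has minimal polynomial $qz^2-jz+q$. It is not an algebraic integer, hence not a root of unity, and its logarithmic Weil height is $\frac12\log q$.

If $h\theta+h'\theta'\in\pi\Q$, then $z^hz'^{h'}$ is a root of unity, and comparing heights gives $q^{|h|}=q'^{|h'|}$. The denominators in one class are therefore powers of one integer, and there are at most $\log_2\ell$ of them. If $q=q'$, then $|h|=|h'|$, so $zz'$ or $z/z'$ is a root of unity of degree at most $4$. There are only finitely many of those. Thus each denominator occurs $O(1)$ times in a class, which has $O(\log\ell)$ elements.

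For a dyadic grid, $q=2^{b-2}$ and $j$ is odd for every $\theta$. The discriminant $j^2-4q^2$ is $1$ modulo $8$. So $2$ splits as $\mathfrak p\bar{\mathfrak p}$ in the imaginary quadratic field $\Q(z)$. This field is then neither $\Q(i)$ nor $\Q(\sqrt{-3})$, and its only units are $\pm1$. Both $qz$ and $q/z$ are integral, $z+1/z=j/q$, and $\bar z=1/z$. Therefore $(z)=(\mathfrak p/\bar{\mathfrak p})^{\pm(b-2)}$. If two angles give the same field, then $z'=\pm z^{\pm1}$. The real parts are positive, so the angles coincide.

The fields are thus distinct. The Galois group of their compositum acts by $\varphi(z_\theta)=z_\theta^{\epsilon_\theta(\varphi)}$, where the $\epsilon_\theta$ are distinct characters with values $\pm1$. A nontrivial rational relation would give $\prod z_\theta^{n_\theta}=1$ with some $n_{\theta'}\ne0$. Apply $\varphi$, raise to the power $\epsilon_{\theta'}(\varphi)$, and multiply over all $\varphi$. By orthogonality of characters, a nonzero power of $z_{\theta'}$ equals $1$, a contradiction.
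\end{proof}

\begin{lemma}\label{lem:dio}
Suppose $\Theta\neq\emptyset$. Let $X\ge X_0=\exp(C_0\log^5\ell)$, with $C_0$ a large absolute constant, and put $W=(\ell\log X)^{10}$. Then $X\ge W^{30}$. Let $\vartheta\notin\pi\Q$ be an integer combination of at most four elements of $\Theta$, with coefficients of modulus at most $2W$. For $t\le X$ and $|v_m|,|v'_n|\le1$,
\[
\Big|\sum_{n\le t}e^{in\vartheta}\Big|+\Big|\sum_{n\le t}\Lambda(n)e^{in\vartheta}\Big|\ll\frac X{W^3},\qquad
\sum_{mn\le X,\ m,n>W}v_mv'_ne^{imn\vartheta}\ll\frac{X}{\ell\log X}.
\]
\end{lemma}
\begin{proof}
If $2\sin\theta=j/q$, then $e^{i\theta}$ is a root of $q^2z^4+(j^2-2q^2)z^2+q^2$. Its minimal polynomial thus has coefficients $O(\ell^2)$. Apply Theorem~\ref{th:baker} to at most four such numbers and to $-1$. For integers $1\le m\le W^8$ it gives
\begin{equation}\label{eq:baker}
\operatorname{dist}(m\vartheta/2\pi,\Z)\ge\exp(-C\log^4\ell\,\log W)\ge W^{30}/X.
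\end{equation}
The last inequality holds because $\log X$ exceeds a large multiple of $\log^4\ell\,(\log\ell+\log\log X)$. It also shows that $X\ge W^{30}$. The case $m=1$ bounds the geometric sum.

For the sum with $\Lambda$ we may assume $t\ge X/W^3$. Dirichlet's theorem gives a reduced fraction $j/m$ with $m\le t/W^8$ and $|m\vartheta/2\pi-j|\le W^8/t\le W^{11}/X$. By~\eqref{eq:baker}, $m>W^8$. Theorem~\ref{th:vin} bounds the sum by $O(XW^{-4}\log^4X)$. With $t=X$, it bounds the bilinear sum by $O(XW^{-1/2}\log^4X)$.
\end{proof}

The next lemma is the main estimate. Compared with the trivial bound $O(\log X)$, it gains both in $X$ and in $\ell$.

\begin{lemma}\label{lem:key}
For every completely multiplicative $f$ with $|f|\le1$ and $f(2)=0$, and every $X\ge3$,
\[ \Big|\sum_{n\le X}r_nf(n)\Big|\ll\frac{\sqrt\nu\,\log\log X+\log^5\ell}{\sqrt\ell}. \]
\end{lemma}
\begin{proof}
If $\Theta$ is empty, then $\ell\le3$ and only $r_1$ is nonzero. Otherwise, Lemma~\ref{lem:coef} and Cauchy--Schwarz on dyadic ranges give $\sum_{n\le X_0}|r_n|\ll\ell^{-1/2}\log X_0$. By partial summation against $1/(t\log t)$, it suffices to prove that
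\begin{equation}\label{eq:S}
S(X):=\sum_{n\le X}a(n)f(n)\log n\ll X\sqrt{\nu/\ell}\qquad(X\ge X_0).
\end{equation}
We have $S(X)=\sum_{mn\le X}f(m)f(n)\Lambda(n)a(mn)$. Take $W$ from Lemma~\ref{lem:dio}. The terms with $m,n>W$ contribute $O(X/\ell)$, by the bilinear bound for each $\pm\theta$. The terms with $m,n\le W$ contribute $O(W^2)\ll X/\ell$.

By inclusion--exclusion, it remains to treat the two sums in which one variable is at most $W$ and the other is unrestricted. Call the short variable $h$ and the other $n$. Their weights $(\lambda_1(h),\lambda_2(n))$ are $(\Lambda(h),1)$ or $(1,\Lambda(n))$. Let $S_H$ be the part with $H\le h<2H$ and $h\le W$. Cauchy--Schwarz in $n$ and $\sum_{n\le X/H}\lambda_2(n)\ll X/H$ give
\begin{align*}
|S_H|^2&\ll\frac XH\sum_n\lambda_2(n)\Big|\sum_{h\le X/n}\lambda_1(h)f(h)a(hn)\Big|^2\\
&\ll\frac{X\log^2(2H)}{H}\,\Delta^2\sum_{h,h'}\ \sum_{\theta,\theta'\in\Theta}\ \sum_\pm\Big|\sum_{n\le X/\max(h,h')}\lambda_2(n)e^{in(h\theta\pm h'\theta')}\Big|,
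\end{align*}
where $h,h'$ stay in the given range.

Consider the tuples with $h\theta\pm h'\theta'\in\pi\Q$. Given $h$ and $\theta$, Lemma~\ref{lem:arith} leaves $O(\nu)$ choices of $\theta'$. Each determines $\pm h'$, because $\theta'\notin\pi\Q$. So there are $O(\nu\ell H)$ such tuples, and each inner sum is $O(X/H)$. Each of the other $O(\ell^2H^2)$ inner sums is $O(X/W^3)$ by Lemma~\ref{lem:dio}. Hence
\[ |S_H|^2\ll\frac{X\log^2(2H)}{H}\Big(\frac{\nu X}\ell+\frac XW\Big)\ll\frac{\nu X^2}{\ell}\,\frac{\log^2(2H)}{H}. \]
Summing $|S_H|$ over powers of two $H$ proves~\eqref{eq:S}.
\end{proof}

\subsection*{C. Proof of Theorem~\ref{th:main}}
Define $\delta$ and $Y$ by
\[ \delta=\max\Big(\frac1{\log L},\frac{2\log s}{\log P}\Big)\le\frac14,\qquad \log Y=(1+4\delta)L+\frac8\delta\log(\ell L). \]
Then $P\ge s^{2/\delta}$, $\ Y^{-\delta/2}\le(\ell L)^{-4}$ and $\log Y\ll\ell L$. Since $(1+4\delta)(1-2\delta)\ge1$, we also have $Y^{1-2\delta}\ge2\delta^{-1}\log s$.

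\begin{lemma}\label{lem:rough}
Let $|v_n|\le1/n$ be supported on odd $n\le s$ that are not $Y$-smooth. Then $\|\sum v_nD_n\|_{(s)}\ll1/\ell$.
\end{lemma}
\begin{proof}
Factor $n=mr$, where $m$ is $Y$-smooth and $r>Y$ is $Y$-rough. Fix $m$ and $U=2^jY\le s$ with $j\ge0$. Let $F=\sum mv_{mr}f(r)$, summed over rough $r\in(U,2U]$, and let $k=\lceil\log s/(\delta\log U)\rceil$. Then $k\le Y^{1-2\delta}$ and
\[ (2U)^k\le U^{5k/4}\le s^{(5/4)(1/\delta+1)}<P/2. \]
Orthonormality therefore applies to $F^k$. Using $d_k^2\le d_{k^2}$,
\[
\E|F|^{2k}\le\sum_{r>U^k,\ r\text{ rough}}\frac{d_k(r)^2}{r^2}\le U^{-2k\delta}\prod_{p>Y}(1-p^{2\delta-2})^{-k^2}\le U^{-2k\delta}e^{Ck^2Y^{2\delta-1}}\le U^{-2k\delta}e^{Ck}.
\]
By Lemma~\ref{lem:lift}, this block has restricted norm $O(s^{1/(2k)}U^{-\delta})=O(U^{-\delta/2})$. Now apply the isometry $D_m$, divide by $m$, and sum over $U$ and $m$. The total is $O(\delta^{-1}Y^{-\delta/2}\log Y)\ll1/\ell$.
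\end{proof}

\paragraph*{(a) The upper bound}
Define $X$ by $\log X=\log Y\cdot\log(\ell\log Y)$, so that $\log\log X\ll\log(\ell L)$. Split $T'$ into three parts. The terms with $n\le\min(X,s)$ have restricted norm $O(\eta_0)$, by Lemmas~\ref{lem:lift} and~\ref{lem:key}. The terms with $n>X$ not $Y$-smooth give $O(1/\ell)$, by Lemma~\ref{lem:rough}. The rest give at most a constant times
\[ \sum_{n>X,\ n\ Y\text{-smooth}}\frac1n\le X^{-1/\log Y}\prod_{p\le Y}\big(1-p^{-1+1/\log Y}\big)^{-1}\ll X^{-1/\log Y}\log Y=\frac1\ell. \]
Hence
\begin{equation}\label{eq:Tprime}
\|T'\|_{(s)}\ll\eta_0.
\end{equation}
By~\eqref{eq:mert} and Lemma~\ref{lem:rough}, $\|Z\|_{(s)}\le\sigma\log Y+O(1)$. Therefore
\[ A\Delta\|Z\|_{(s)}\le(1+4\delta)\rho+O\big(A\Delta\log L\,\log(\ell L)\big)\le\rho^++O(\eta). \]
Here we used $A\Delta\log^2L\ll\rho/\log L$ and $\Delta\log L\log\ell\ll\eta_0$. Lemma~\ref{lem:red} gives $B_g\le\rho^++O(\eta)$, and~\eqref{eq:samp} with $h=g$ proves (a).

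\paragraph*{(b) Approximate eigenvectors}
If $A=0$, then $w=0$ and (b) follows from (a). Otherwise put $z=w/(A\Delta)$, so that $|z|\le\sigma L$. We construct $\x\in\Sigma_s$, vanishing at the origin, with
\begin{equation}\label{eq:eig}
\|Z\x-z\x\|\ll L/\log L.
\end{equation}
It will be supported on the pixels $(j,0,\dots,0)$ with $|j|\le s^{1/4}$. Then $Z\x$ is supported on $|j|\le s^{5/4}<P/2$, so we may compute over $\Z$ in both models. Write $\mathbf 1=\mathbf 1_{(1,0,\dots,0)}$.

If $|z|\le L/\log L$, take $\x=\mathbf 1$, for which $\|Z\x\|\le2$. Otherwise define $v$ by $\log v=|z|/\sigma-5\log L$, so that $v\le L^{-5}\log s$. Let $\mathcal P=\{p\le v:\chi(p)\ne0\}$ and
\[ \Pi(t)=\prod_{p\in\mathcal P}(1-e^{it}/p)^{-1},\qquad H=\sum_{p\in\mathcal P}\frac1{p-1}\asymp\log L. \]
By~\eqref{eq:mert}, $\Pi(0)=|z|+O(\log L)$. Also
\[ \log\frac{\Pi(t)}{\Pi(0)}=\sum_{p\in\mathcal P}\sum_{j\ge1}\frac{e^{ijt}-1}{jp^j}=itH+O(t^2H). \]
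By continuity, some $t\in[0,2\pi/H]$ makes the imaginary part equal to $\arg z\in\{0,\pi\}$. The real part is then $O(1/H)$, so $\Pi(t)=z+O(L/\log L)$.

With this $t$ and $K=\lceil L^4\rceil$, let
\[ \x=\prod_{p\in\mathcal P}\Big(\frac1{\sqrt K}\sum_{j=0}^{K-1}e^{-ijt}\big(\chi(p)D_p\big)^j\Big)\mathbf 1. \]
This is a unit vector by unique factorization. Its positions are odd and have modulus at most $\prod_{p\le v}p^K\le4^{Kv}\le s^{1/4}$, so $\x\in\Sigma_s$. Telescoping gives $\|\chi(p)D_p\x-e^{it}\x\|=\sqrt{2/K}$ for $p\in\mathcal P$.

Let $\mathcal S$ be the set of positive integers with all prime factors in $\mathcal P$, and let $\Omega(n)$ count prime factors with multiplicity. For $n\in\mathcal S$ it follows that $\|\chi(n)D_n\x-e^{i\Omega(n)t}\x\|\le\Omega(n)\sqrt{2/K}$. Since $\sum_{n\in\mathcal S}\Omega(n)/n=H\,\Pi(0)\ll L\log L$, the vector $\x'=\sum_{n\in\mathcal S}\chi(n)D_n\x/n$ satisfies
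\[ \|\x'-\Pi(t)\x\|\ll1. \]
The full series $\sum_n\chi(n)D_n\x/n$ equals $\sum_r\chi(r)D_r\x'/r$, summed over $v$-rough $r$. The vectors $D_r\x'$ have disjoint supports. So the terms with $r>1$ have total norm $O(\Pi(0)/\sqrt v)=O(1)$. Finally, the full series differs from $Z\x$ by at most $\|\x\|_1(\sum_{n>s}n^{-2})^{1/2}\le1$. This proves~\eqref{eq:eig}.

By~\eqref{eq:Tprime},~\eqref{eq:eig} and Lemma~\ref{lem:red}, $\|\x\|_{g_w}\ll\eta$. Since $\|g_w\|_\infty+B_{g_w}\ll\rho+\eta$ and $\rho/\sqrt L\ll\eta$, estimate~\eqref{eq:samp} with $h=g_w$ proves (b).

\paragraph*{(c) The constants}
Part (a) and~\eqref{eq:phi} give the upper bounds on $\kappa_s,\hat\beta_s$ and the lower bound on $\hat\alpha_s$. Part (b) and~\eqref{eq:phi} give the other three bounds. \hfill$\square$

\subsection*{D. Proof of Theorem~\ref{th:odd}}
The upper bound is Theorem~\ref{th:main}(a) with $\rho=0$ and $\nu=1$. For the lower bounds put $v=(\log s)/10$. We first show that
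\begin{equation}\label{eq:primes}
\sum_{2<p\le v}|c_p|\ge\frac{c\log L-C\log^5\ell}{\sqrt\ell}.
\end{equation}
For $j\in\{2,4\}$, expand $a(n)^j$ into exponentials $e^{in\vartheta}$, where $\vartheta$ is a signed sum of $j$ elements of $\Theta$. The coefficients have total mass $O(1)$. By Lemma~\ref{lem:arith}, $\vartheta\in\pi\Q$ only if its terms cancel in pairs. Since $|\Theta|\Delta=1$, the constant terms are $m_2=8\Delta/\pi^2$ and $m_4\le3m_2^2$.

Let $X\ge X_0$. By Lemma~\ref{lem:dio}, the other terms contribute $O(X/W^3)$ to $\sum_{X/2<n\le X}\Lambda(n)a(n)^j$. Proper prime powers contribute $O(\sqrt X)\ll X/W^3$. The prime number theorem now gives
\[ \sum_{X/2<p\le X}a(p)^2\log p\gg\frac X\ell,\qquad \sum_{X/2<p\le X}a(p)^4\log p\ll\frac X{\ell^2}. \]
By H\"older's inequality,
\[ \sum_{X/2<p\le X}|a(p)|\log p\gg\frac{(X/\ell)^{3/2}}{(X/\ell^2)^{1/2}}=\frac X{\sqrt\ell}. \]
As $c_p=a(p)/p$, we get $\sum_{X/2<p\le X}|c_p|\gg1/(\sqrt\ell\log X)$. Summing over powers of two in $[X_0,v]$ gives at least $c\ell^{-1/2}(\log\log v-\log\log X_0-C)$. This proves~\eqref{eq:primes}, also when the range is empty.

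Choose signs $\epsilon_p$ with $\epsilon_pc_p=|c_p|$. For $|\zeta|=1$ let
\[ \x_\zeta=\prod_{2<p\le v}\frac{I+\bar\zeta\epsilon_pD_p}{\sqrt2}\,\mathbf 1. \]
Its positions have modulus at most $4^v\le s^{1/4}$. So $\x_\zeta\in\Sigma_s$, and we may again compute over $\Z$. The inner product $\langle D_n\x_\zeta,\x_\zeta\rangle$ equals $\prod_{p\mid n}(\zeta\epsilon_p/2)$ if $n$ is squarefree and $v$-smooth, and is zero otherwise. Thus $\varphi(\zeta)=\langle T\x_\zeta,\x_\zeta\rangle-c_1$ is a polynomial with constant term $0$ and linear coefficient $\frac12\sum_{2<p\le v}|c_p|$.

Let $m$ be the maximum of $\operatorname{Re}\varphi$ on the unit circle. The function $m-\operatorname{Re}\varphi$ is nonnegative with mean $m$, so its first Fourier coefficient has modulus at most $m$. Hence $m\ge\frac14\sum_{2<p\le v}|c_p|$. Since $|c_1|\le\Delta$, Lemma~\ref{lem:red} at the maximizing $\zeta$ gives
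\[ B_g\ge m-O(\ell^{-1/2}),\qquad B_{g_{-1}}\ge1+m-O(\ell^{-1/2}). \]
The function $g_{-1}=R(e^{i\theta})$ has modulus between $1/4$ and $\sqrt2$, so $B_{g_{-1}}\ge1/4$. Then~\eqref{eq:samp} yields $\hat\beta_s\ge(1-C/L)B_{g_{-1}}$ and $\kappa_s\ge B_g/2-C\Delta$. Together with~\eqref{eq:primes}, this proves the theorem. \hfill$\square$

\subsection*{E. Proof of Theorem~\ref{th:fine}}
Truncate the series of $g$ at $n\le s\ell$. By Lemma~\ref{lem:coef}, the tail contributes $O(\sqrt s\,(s\ell^2)^{-1/2})=O(1/\ell)$ to $B_g$. The pixel at the origin contributes at most $\Delta$. Fix an integer $k\ge1/\epsilon$, and let $F=\sum_{n\le s\ell}c_nf(n)$. Cauchy--Schwarz on each coefficient of $F^k$ and the divisor bound $d_k(n)\le C_kn^{1/k}$ give
\[ \E|F|^{2k}\le\max_{n\le(s\ell)^k}d_k(n)\,\Big(\sum_nc_n^2\Big)^k\le C_k\,s\ell\,\Delta^{2k}. \]
Lemma~\ref{lem:lift} gives $B_g\le C'_k(s\ell)^{1/k}/\ell$, and~\eqref{eq:samp} gives $\kappa_s\ll B_g+\Delta$. \hfill$\square$

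\end{document}
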